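# Two Models Are Enough: Horizon-Free Truthful Procurement of Ensembles for Streamed Inference

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud service that rents prediction models at auction pays for bids, hosting, downloads, and prediction errors, and it must choose models before seeing the data. We determine what this ignorance costs. Consider $N$ models, $T$ time slots of $M$ samples, download cost $D$, and squared loss. We give a truthful mechanism that hosts at most two models at a time. Its expected social cost is at most any fixed model's loss, plus $1+\varepsilon$ times that model's rent, plus $O(\Lambda/\varepsilon)$, where $\Lambda=(M+D)\ln N$. The last term covers all downloads and does not depend on $T$. With rent $r\le M$ per slot, the minimax regret is $\Theta(\Lambda+\sqrt{\Lambda rT})$, whereas hosting one model forces regret $\Omega(\sqrt{\Lambda MT})$ even when rent is zero. The upper bound extends to drifting comparators, to weighted ensembles, and to feedback on only two additional models per slot. When private costs are constant over time, the mechanism is exactly truthful for providers who optimize over the entire horizon.**

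***Index Terms*—Ensemble Learning, Switching Cost, Minimax Regret, Concept Drift, Auction.**

## I. Introduction

Zhang et al. [1] proposed that an inference service respond to concept drift by buying models in repeated auctions and combining their predictions. Their objective adds bidding, hosting, and downloading costs to the ensemble's squared loss. Their algorithm selects models by cost alone and then competes with the best model among those selected, so a cheap, inaccurate model can displace an accurate one. They leave two questions open. Can the unknown inference loss enter the auction without destroying truthfulness [1, Sec. VI-A]? How close can the service come to the offline optimum [1, Sec. IV-C]?

The first challenge is the conflict between learning and downloading. A service hosting all $N$ models has regret $O(\ln N)$ under squared loss [2]. A service hosting one model and paying $D\ge1$ per replacement has regret of order $\sqrt{DT\ln N}$ over $T$ samples [3], [4]. A small ensemble must still replace its members, so one might expect it to inherit a polynomial dependence on $T$.

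The second challenge is economic. Avoiding downloads requires inertia, through which a bid affects later allocations. Truthfulness of each auction then does not imply truthfulness over time.

Existing results leave this problem unresolved. Two experts suffice for constant regret when replacing them is free [5], [6]. Results that charge for replacements or limit subscriptions have regret bounds of order at least $\sqrt T$ [7], [8]. Section VII gives the details.

In this paper, we show that a second hosted model removes the dependence on the horizon. Against every offline sequence of single models with $s$ changes, our mechanism satisfies

$$
\mathbb E[\mathrm{Cost}]\le \mathrm{Loss}^*+(1+\varepsilon)\,\mathrm{Rent}^*+O\!\left(\frac{M+D}{\varepsilon}\big(\ln N+s\ln(NT)\big)\right). \tag{1}
$$

The coefficient on the loss is exactly one, and $s$ need not be known. Hosting $2k$ models gives an analogous guarantee against weighted ensembles of $k$ models.

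The main idea is *deferred settlement*. A model's losses do not affect its selection probability until they have drifted a fixed distance from the average. Such a drift, in either direction, lets an ensemble of two independently sampled models beat the average. This gain pays for the downloads that the update causes.

We obtain truthfulness over the horizon by making the *winning* probabilities monotone while the *hosting* probabilities remain lazy. Finally, we prove lower bounds. They determine the minimax regret and show that a horizon-free bound needs the second model, some feedback on unhosted models, and the slack on rent.

## II. Model and Problem Formulation

### A. System Modeling

**Stream and Models:** There are $N\ge2$ models and $T$ slots, each containing at most $M\ge1$ samples. Predictions and labels lie in $[0,1]$. On each sample, the service outputs a convex combination of the hosted models' predictions, sees the label, and incurs the squared error. Predictions, labels, and true costs are arbitrary but fixed in advance.

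**Feedback:** After a slot ends, the service learns all models' predictions on that slot's samples. This is possible in [1], where a bid contains the model's decision function. Section III-D weakens this assumption.

**Costs:** Provider $n$ incurs a private cost $c_n^t\in[0,\bar c]$ if it wins in slot $t$, where $\bar c$ is known. Hosting its model costs $v_n^t\ge0$, and downloading it costs $u_n^t\in[0,D]$. The service knows $D$, and learns $v_n^t$ before the auction. Compulsory downloads of updated models are included in $v_n^t$. The service's own model is a model with $c_n^t=u_n^t=0$.

**Auctions:** In the *spot format*, providers bid in every slot, as in [1]. In the *contract format*, $c_n^t=c_n$ is constant, and each provider submits one bid that is used in all slots.

**Control Variables:** The binary variables $x_n^t$ and $y_n^t$ indicate winning and being hosted, with $y_n^0=0$.

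### B. Problem Formulation and Algorithmic Challenges

**Social Cost:** Payments cancel, leaving

$$
\mathrm{Cost}=\sum_{t,n}\Big(c_n^tx_n^t+v_n^ty_n^t+u_n^t[y_n^t-y_n^{t-1}]^+\Big)+\text{total squared loss},
$$

subject to $y_n^t\le x_n^t$, $\sum_n y_n^t\ge1$, and $\sum_n x_n^t\le Q$. This is the problem of [1] with minimum ensemble size one. Section VI-A adds its participation constraints.

**Benchmark:** An offline solution that chooses weights separately for every sample cannot be matched. With two constant models predicting $0$ and $1$, and fair random labels, it has zero loss, while any online service has expected loss at least $1/4$ per sample. We therefore account for how often the comparator changes.

Fix $K$ *configurations*. Configuration $i$ is a set $S_i$ of at most $k$ models with fixed convex weights. Its loss in slot $t$ is $L_i^t\in[0,M]$, and its *rent* is

$$
r_i^t=\sum_{n\in S_i}(c_n^t+v_n^t).
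$$

The mechanism computes rents from the bids. A *plan* $\sigma=(\sigma^1,\dots,\sigma^T)$ is a sequence of configurations, with total loss $L(\sigma)$ and total rent $R(\sigma)$. Single models correspond to $k=1$ and $K=N$.

**Algorithmic Challenges:** If two models' losses on a sample differ by $\delta$, averaging them guarantees a gain of order $\delta^2$. Exponential weights, however, moves probability in proportion to $|\delta|$. At any fixed learning rate, sufficiently small oscillations therefore cost more in downloads than this gain recovers.

**Algorithms Roadmap:** Algorithm 1 computes a distribution that ignores such oscillations. Algorithm 2 hosts and combines two samples from it. Algorithm 3 selects winners and pays them. For $\varepsilon\in(0,1]$, the parameters are

$$
C=\max\{M,6\},\qquad \Gamma=C+kD,\qquad \beta=\frac{\varepsilon}{4},\qquad \eta=\frac{\beta}{64\Gamma}. \tag{2}
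$$

## III. Model Hosting and Ensemble Learning

### A. Algorithm 1: Deferring Weight Updates

Let $\pi$ be a distribution on sets $B\subseteq\{2,\dots,T\}$ of *renewal slots*. For a plan prefix $\sigma$ of length $t$, let $\mathrm{ch}(\sigma)$ be the set of slots at which it changes. Define

$$
\mu^t(\sigma)=\frac1K\sum_{B\supseteq \mathrm{ch}(\sigma)}\pi(B)\,(2K)^{-|B\cap[2,t]|},
$$

$$
W_i^t=\sum_{\sigma:\,\sigma^t=i}\mu^t(\sigma)\exp\Big(-\eta\sum_{\tau<t}L_{\sigma^\tau}^\tau-\eta(1+\varepsilon)\sum_{\tau\le t}r_{\sigma^\tau}^\tau\Big). \tag{3}
$$

The *complexity* of a full plan is $H(\sigma)=-\ln\mu^T(\sigma)$. We use two standard priors.

In the spot format, each slot belongs to $B$ independently with probability $1/T$, as in Fixed Share [9]. A plan with $s$ changes has

$$
H(\sigma)\le 1+\ln K+s\ln(2KT). \tag{4}
$$

In the contract format, we use the partition tree prior [10]. Starting from the whole horizon, each interval of at least two slots is cut in the middle with probability $1/2$, and the resulting halves are treated recursively. The set $B$ contains the first slots of the right halves. Any $s$ changes can be covered with $j\le s\lceil\log_2T\rceil$ cuts, and a tree with $j$ cuts has probability at least $2^{-2j-1}$. Hence

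$$
H(\sigma)\le(1+s\lceil\log_2T\rceil)\ln(8K). \tag{5}
$$

> **Algorithm 1: Deferred Settlement**
>
> Initialize a *balance* $d_i=0$ for every configuration. In slot $t$:
>
> 1. Given the bids, output the distribution $p_i^t\propto W_i^te^{\eta d_i}$.
> 2. After the slot, set $\bar L^t=\langle p^t,L^t\rangle$ and add $L_i^t-\bar L^t$ to every $d_i$.
> 3. *Settle* every $i$ with $|d_i|\ge C$ by resetting $d_i$ to zero.

The factor $e^{\eta d_i}$ cancels the effect of the losses that have not yet been settled. Bids take effect immediately.

### B. Algorithm 2: Hosting with Two Seats

> **Algorithm 2: Two-Seat Ensemble**
>
> Before slot 1, declare the second seat *open* with probability $\beta$, and *closed* otherwise. In either case, maintain two configurations $J^t$ and $I^t$.
>
> 1. Draw $J^1,I^1$ independently from $p^1$. For $t>1$, update them independently: keep the current configuration $j$ with probability $\min\{1,p_j^t/p_j^{t-1}\}$, and otherwise draw $i$ with probability proportional to $[p_i^t-p_i^{t-1}]^+$.
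> 2. If the seat is closed, host $S_{J^t}$ and use the predictions of $J^t$.
> 3. If it is open, host $S_{J^t}\cup S_{I^t}$. Start a new *epoch* if $t=1$, if $I^t\ne I^{t-1}$, or if $I^{t-1}$ has just been settled. On each sample, average the two seats' predictions with weights proportional to $e^{-\ell/2}$, where $\ell$ is that seat's loss so far in the epoch.

Line 1 is the usual maximal coupling [11]. Each seat has distribution $p^t$ and changes with probability $\mathrm{TV}(p^{t-1},p^t)$, the total variation distance. The epochs do not depend on $J$.

### C. Social Cost Analysis

**Theorem 1** *In either format, Algorithms 1–3 select at most $2k$ winners per slot and run in time polynomial in $K,N,M,T$. Under truthful bidding, every plan $\sigma$ satisfies*

$$
\mathbb E[\mathrm{Cost}]\le L(\sigma)+(1+\varepsilon)R(\sigma)+\Gamma\Big(3+\frac{256H(\sigma)}{\varepsilon}\Big). \tag{6}
$$

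*Proof.* See Appendix A. □

For a constant plan, the last term is independent of $T$ in both formats. Taking $k=1$ and using (4) gives (1).

**Corollary 1** *The following hold in the spot format.*

*(i) Suppose that every download costs $D\ge M$. With $Q=2$, against every offline solution hosting one model per slot,*

$$
\mathbb E[\mathrm{Cost}]\le \mathrm{Loss}^*+(1+\varepsilon)\,\mathrm{Rent}^*+O(\ln(NT)/\varepsilon)\,\mathrm{Download}^*.
$$

*(ii) Consider any sequence of weighted ensembles of at most $k\le N$ models whose members or weights change at $s$ slot boundaries. With $Q=2k$, the expected cost is at most its loss, plus $1+\varepsilon$ times its rent, plus*

$$
O\big((M+kD)(s+1)k\ln(NMT)/\varepsilon\big).
$$

*Proof.* In (i), a solution with $s$ changes pays $(s+1)D$ for downloads. In (ii), use all configurations whose weights are multiples of $1/(kMT)$. Then $K\le(N(kMT+1))^k$. Rounding to this grid changes each prediction by at most $1/(MT)$, and hence the total loss by at most $2$. □

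By (5), the contract format loses at most a further factor $O(\ln(2T))$ in the last terms.

### D. Limited Feedback Analysis

Evaluating every unhosted model may be expensive. Suppose instead that, after each slot, the service can *probe* the total slot loss of $m+1$ configurations, where $1\le m\le K$. Let $\kappa=K/m$. Draw a fresh $j\sim p^t$ and an independent uniform set $\mathcal U$ of $m$ configurations. Following [5], estimate

$$
\hat L_i^t=L_j^t+\kappa\,\mathbf 1\{i\in\mathcal U\}(L_i^t-L_j^t).
$$

Use $\hat L$ in (3) and Algorithm 1, and set $C=9\kappa M$ in (2). Open the second seat with probability $2\beta$. If it is open, one initial fair coin decides whether to use the epochs of Algorithm 2 or to start an epoch in every slot.

**Theorem 2** *In the spot format, this mechanism satisfies (6) with $\Gamma=9KM/m+kD$.*

*Proof.* See Appendix B. □

Thus two hosted models and two probes per slot give an additive term $O((NM+D)\ln N/\varepsilon)$ against the best fixed model. Limited feedback does not multiply the download cost.

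## IV. Bid Selection and Payment Allocation

### A. Algorithm 3: Selecting and Paying Winners

In the contract format, a bid affects the settlement times, so $p^t$ need not be monotone in it. We use a feature of the formulation in [1]: a provider may win without being hosted. A few such wins remove the effect of the balances on the winning probabilities exactly. Define

$$
P_n^t=\sum_{i:\,n\in S_i}p_i^t,\qquad q_n^t=\frac{\sum_{i:\,n\in S_i}W_i^t}{\sum_iW_i^t},\qquad f(z)=z+2\beta z(1-z).
$$

> **Algorithm 3: Winners and Payments**
>
> 1. Every hosted model wins.
> 2. In the contract format, if the second seat is closed, each $n\in S_{I^t}\setminus S_{J^t}$ also wins with probability $\zeta_n^t/(1-\beta)$, where
> $$\zeta_n^t=\frac{f(q_n^t)-P_n^t}{P_n^t(1-P_n^t)}-\beta.$$
> 3. For a winner $n$ with bid $b$, draw $Z$ uniformly from $[b,\bar c]$ and pay
> $$b+(\bar c-b)\,X_n^t(Z)/X_n^t(b).$$

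Here $X_n^t(z)$ is the probability that $n$ wins in slot $t$ when it bids $z$ and the other bids are fixed. In the spot format, it is conditional on the mechanism's state before the auction and is computed from Line 1 of Algorithm 2. In the contract format, it is unconditional and equals $f(q_n^t)$ evaluated at that bid. Appendix A verifies this identity and the validity of Line 2. Line 3 is the standard sampled version of the one-parameter payment rule [12], [13].

### B. Economic Properties Analysis

A provider's utility is its payment minus the private cost that it incurs.

**Definition 1 (Truthfulness)** *A spot mechanism is truthful if, after every history and for all other bids, bidding the true cost maximizes expected utility in the current auction. A contract mechanism is truthful if, for every stream and all other bids, bidding the true cost maximizes expected utility summed over all slots.*

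**Definition 2 (Individual Rationality)** *A mechanism is individually rational if a truthful provider's realized utility is nonnegative in every slot.*

**Theorem 3** *The mechanisms of Theorems 1 and 2 are truthful and individually rational in their respective formats.*

*Proof.* See Appendix C. □

The spot notion is the one studied in [1]. The contract notion covers a provider who knows the entire future stream. One cannot have both time-varying private costs and this stronger notion.

**Theorem 4** *Let $M=D=\bar c=1$, $\varepsilon\le1/5$, and $T$ be even. Suppose that a mechanism takes bids slot by slot, and that truthful bidding maximizes the expected total utility of a provider who knows its whole cost sequence. If the mechanism guarantees $\mathbb E[\mathrm{Cost}]\le L(\sigma)+(1+\varepsilon)R(\sigma)+\Delta$ for all constant single-model plans, then $\Delta\ge T/150$.*

*Proof.* See Appendix D. □

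## V. Lower Bounds

Let $N\ge3$. Suppose that each slot has $M$ samples, every download costs $D$, and every model has rent $r\in[0,M]$ per slot. Define

$$
\mathrm{Reg}_s=\sup_{\text{streams}}\Big(\mathbb E[\mathrm{Cost}]-\min_\sigma\big(L(\sigma)+R(\sigma)\big)\Big),\qquad \Lambda_s=(M+D)(s+1)\ln N,
$$

where $\sigma$ ranges over single-model plans with at most $s$ changes. Charging the plan for its downloads would change the regret by at most $\Lambda_s/\ln N$.

**Theorem 5** *There is an absolute constant $c>0$ such that, whenever $MT\ge4\Lambda_s$, every online algorithm, truthful or not, satisfies the following.*

*(i) If $Q=2$, then $\mathrm{Reg}_s\ge c\,(\Lambda_s+\sqrt{\Lambda_srT})$.*

*(ii) If $Q=1$, then $\mathrm{Reg}_s\ge c\sqrt{\Lambda_sMT}$.*

*(iii) If $Q=2$ and only labels and hosted models' predictions are observed, then $\mathrm{Reg}_s\ge c\sqrt{DMT}$.*

*Proof.* See Appendix E. □

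Part (ii) adapts the classical switching-cost lower bound [3], [4]. Choosing $\varepsilon=\min\{1,\sqrt{\Lambda_0/(rT)}\}$ in Theorem 1, with $\varepsilon=1$ when $r=0$, matches part (i).

**Corollary 2** *For $Q=2$ and $MT\ge4\Lambda_0$, the minimax regret against a fixed model is*

$$
\Theta\Big((M+D)\ln N+\sqrt{(M+D)\,rT\ln N}\Big).
$$

*A truthful, individually rational mechanism attains it in either format.*

With one hosted model, regret grows with the number of samples. With two, the horizon matters only through the total rent. Truthfulness costs at most a constant factor. For $s\ge1$, the spot mechanism matches the lower bound up to replacing $\ln N$ by $\ln(NT)$.

## VI. Discussions

### A. Long-Term Participation

In [1], provider $n$ must win at least $\phi_nT$ auctions, where $\phi_n\in[0,1]$. List $\lceil\phi_nT\rceil$ compulsory wins for each provider in turn, and deal them cyclically to the slots. Add these winners to ours, setting $X_n^t\equiv1$ for a compulsory win. Every quota is then met with certainty, and Theorem 3 still holds. The budget grows by $\lceil\sum_n\lceil\phi_nT\rceil/T\rceil$. With constant private costs, the added social cost is at most $\sum_nc_n\lceil\phi_nT\rceil$, which every solution meeting the quotas must also pay.

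### B. Other Loss Functions

For any convex loss with values in $[0,1]$, two-expert Hedge with a decreasing learning rate has regret at most $2\sqrt\nu$ on $\nu$ samples [2, Thm. 2.3]. Use it within epochs. Appendix A needs only $C\ge M$ and regret at most $C/4$ per epoch. Since $2\sqrt\nu\le C/4+4\nu/C$, inequality (6) holds with an extra term $\varepsilon MT/C$.

For $M=k=\varepsilon=1$ and zero rent, taking $C=\max\{6,\sqrt{T/\ln N}\}$ gives regret

$$
O\big(\sqrt{T\ln N}+(1+D)\ln N\big),
$$

including downloads. In the classical experts problem, holding a second expert thus makes the switching cost additive rather than multiplicative.

### C. Limitations

Our cost guarantees hold in expectation against streams fixed in advance. They use the largest download cost rather than model-specific costs. Competing with ensembles of size $k$ uses budget $2k$ and time exponential in $k$, and we do not prove that the dependence on $k$ is optimal.

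## VII. Related Work

**Learning with Two Experts:** Saad and Blanchard [5] obtain constant regret for exp-concave losses by averaging two independent samples. Bhaskara et al. [6] obtain constant regret when an oracle identifies the better of two samples, and also consider using that comparison only with some probability. We borrow two-sample gains from both works and the loss estimator from [5]. Both redraw their experts in every round without charge. Shi, Lin, and Jiao [7] charge for changing the held set, and use free movement between two held arms to obtain $O(\sqrt T)$ bandit regret. Theorem 5(iii) shows that their feedback model cannot give a horizon-free bound even for squared loss.

**Switching Costs and Subscriptions:** Learning with one held expert is studied in [3], [4], [11], [14]. The combiner of Blum and Burch [11] has a horizon-free additive term, but multiplies the comparator's entire loss by $1+\varepsilon$. The closest recent work is by Asi et al. [8]. They obtain $\tilde O(\sqrt T)$ regret with polylogarithmically many subscriptions, using gains from rising experts to delay later subscriptions. We share the principle that such gains can finance new experts. Their theorem bounds the number of subscriptions on every run. Ours bounds loss plus download cost, holds two experts at a time, and has optimal order with no dependence on $T$ when rent is zero.

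**Truthful Learning and Model Markets:** Monotone bandit allocation is studied in [15], [16], and procurement from inference providers of unknown quality in [17]. These works do not treat ensembles with download costs. The repeated auctions of [1], [18] address long-term participation, with truthfulness stated per auction.

To our knowledge, Theorem 1 is the first horizon-free regret bound on adversarial streams for a constant number of hosted experts with paid replacements, even without incentives.

## VIII. Conclusion

Unknown inference loss can be incorporated into a truthful model auction at the minimax regret rate. Once weight updates are deferred, the gain from combining two models pays for the downloads that those updates cause. Against a fixed model, what remains is a cost of order $(M+D)\ln N$ and an unavoidable term governed by the rent.

## APPENDIX

### A. Proof of Theorem 1

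Write $a=1+\varepsilon=1+4\beta$ and $\theta=\eta C\le\beta/64\le1/256$. Starting from $W_i=1/K$ and $d_i=0$, each slot updates the state $(W,d)$ in four steps.

1. *Renewal* (for $t>1$). Let $G_i\in[0,W_i]$ be the part of $W_i$ contributed by sets $B$ containing $t$. Replace $W_i$ by $W_i-G_i+\sum_jG_j/(2K)$.
2. *Rent.* Multiply $W_i$ by $e^{-\eta ar_i^t}$. The result is $W_i^t$ in (3).
3. *Loss.* Multiply $W_i$ by $e^{-\eta L_i^t}$, and add $L_i^t-\bar L^t$ to $d_i$.
4. *Settlement.* Reset every $d_i$ with $|d_i|\ge C$.

At every intermediate state, define

$$
\Psi=\ln\sum_iW_ie^{\eta d_i},\qquad p_i=W_ie^{\eta d_i-\Psi}.
$$

Let $A$ be the total decrease of $\Psi$ in renewal and rent steps. Let $V$ be the sum, over all steps, of the total variation distances moved by $p$. Let $U$ be the sum of $p_i|d_i|$ over all slots and all configurations settled in them, evaluated just before the settlement step. Put $\bar L=\sum_t\bar L^t$ and $\bar R=\sum_t\langle p^t,r^t\rangle$. None of these quantities depends on the seats.

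**Lemma 1** *For any real loss vectors with $\max_iL_i^t-\min_iL_i^t\le C$, and every plan $\sigma$,*

$$
V\le3A+2\eta U,\qquad 0\le\eta a\bar R\le A, \tag{7}
$$

$$
\bar L+A/\eta\le L(\sigma)+aR(\sigma)+H(\sigma)/\eta+2C(1+V)+2\eta CU. \tag{8}
$$

*Proof.* Balances have magnitude at most $2C$ just after a loss step, and at most $C$ at all other times. Primes denote values after a step, and $\delta$ denotes the decrease of $\Psi$ in that step.

In a renewal step, let $g=\sum_iG_ie^{\eta d_i-\Psi}$ be the fraction of $e^\Psi$ removed. The fraction added back is at most $e^{2\theta}g/2\le2g/3$. Thus $\delta\ge g/3\ge0$. Since the total decreases, $p_i'\ge p_i-G_ie^{\eta d_i-\Psi}$. Hence $\mathrm{TV}(p,p')\le g\le3\delta$.

In a rent step, $p_i'=p_ie^{\delta-\eta ar_i^t}$ with $\delta\ge0$. Therefore

$$
\mathrm{TV}(p,p')\le\sum_ip_i(1-e^{-\eta ar_i^t})=1-e^{-\delta}\le\delta.
$$

Also, $\delta-\eta a\langle p',r^t\rangle=\mathrm{KL}(p'\|p)\ge0$, and $p'=p^t$.

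A loss step multiplies every $W_ie^{\eta d_i}$ by $e^{-\eta\bar L^t}$. It decreases $\Psi$ by $\eta\bar L^t$ and changes neither $p$ nor $\langle p,d\rangle$.

In a settlement step, put $z=\sum p_id_i$ and $u=\sum p_i|d_i|$, with both sums over the settled configurations. For $|x|\le1$, we have $e^{-x}\le1-x+x^2$ and $|e^{-x}-1|\le2|x|$. Summing over the same configurations,

$$
\Psi'-\Psi\le\sum p_i(e^{-\eta d_i}-1)\le-\eta z+2\eta^2Cu,
$$

$$
\mathrm{TV}(p,p')\le\sum p_i|e^{-\eta d_i}-1|\le2\eta u.
$$

The second line uses the fact that normalizing a nonnegative vector at most doubles its $\ell_1$ distance from $p$. Summing over the steps proves (7).

The quantity $\langle p,d\rangle$ starts at zero and ends at most $C$. In every step other than a loss step, it changes by $-z+\langle p'-p,d'\rangle$, where $z=0$ outside settlement. The second term has magnitude at most $2C\,\mathrm{TV}(p,p')$. Thus the sum of $-z$ over all steps is at most $C+2CV$, and

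$$
\Psi_{\rm end}\le-\eta\bar L-A+\eta(C+2CV)+2\eta^2CU.
$$

The contribution of $\sigma$ alone gives

$$
\Psi_{\rm end}\ge-H(\sigma)-\eta L(\sigma)-\eta aR(\sigma)-\eta C.
$$

These two inequalities imply (8). □

**Lemma 2** *Given that the second seat is open, the expected number of epochs is at most $1+V+U/C$, and the expected inference loss is at most*

$$
\bar L-U/4+3CV/4+C/4.
$$

*Proof.* The expected number of changes of $I$ is at most $V$. Since $I^t\sim p^t$, the expected sum of $|d_{I^t}|$ over the slots in which $I^t$ is settled equals $U$. Each such term is at least $C$. This bounds the number of epochs.

For $b\in[0,1]$, the function $x\mapsto e^{-(x-b)^2/2}$ is concave on $[0,1]$. Apply Jensen's inequality on each sample and telescope. If the two seats lose $\ell_I$ and $\ell_J$ in an epoch, the ensemble loses at most

$$
-2\ln\frac{e^{-\ell_I/2}+e^{-\ell_J/2}}2\le\min\{\ell_I,\ell_J\}+2\ln2\le\min\{\ell_I,\ell_J\}+C/4. \tag{9}
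$$

Condition on the whole trajectory of $I$. The epochs are then fixed, and $J^t$ still has distribution $p^t$. For an epoch $E$, put

$$
Y_E=\sum_{t\in E}(L_{I^t}^t-\bar L^t).
$$

The expectation of a minimum is at most the minimum of the expectations. Hence the conditional expected loss in $E$ is at most

$$
\frac12\sum_{t\in E}(L_{I^t}^t+\bar L^t)-\frac12|Y_E|+\frac C4. \tag{10}
$$

Within $E$, the configuration $I^t$ is constant and is not settled before the last slot. So $Y_E$ is its final balance, before settlement, minus its initial balance. The initial balance is zero unless the epoch began with a change of $I$, in which case its magnitude is at most $C$. Every settlement of $I^t$ ends an epoch. Consequently,

$$
\mathbb E\sum_E|Y_E|\ge U-CV. \tag{11}
$$

Summing (10) and taking expectations gives at most $\bar L-(U-CV)/2+(C/4)(1+V+U/C)$, as claimed. □

**Lemma 3** *In the contract format, Line 2 of Algorithm 3 is valid and provider $n$ wins with probability exactly $f(q_n^t)$. In both formats, it wins with probability at most $(1+3\beta)P_n^t$.*

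*Proof.* Drop the indices. Model $n$ is hosted with probability $P+\beta P(1-P)$, which covers the spot format. If $P\in\{0,1\}$, then $q=P$ and Line 2 never applies to $n$.

Otherwise, the log-odds of $P$ and $q$ differ by at most $2\theta$. The logistic function $\lambda(x)=1/(1+e^{-x})$ satisfies $\lambda'=\lambda(1-\lambda)$ and $|(\ln\lambda')'|\le1$. Therefore

$$
\frac{|q-P|}{P(1-P)}\le2\theta e^{2\theta},\qquad e^{-2\theta}\le\frac{q(1-q)}{P(1-P)}\le e^{2\theta}.
$$

It follows that

$$
|\zeta-\beta|\le2\theta e^{2\theta}+2\beta(e^{2\theta}-1)\le4\theta\le\beta.
$$

Thus $0\le\zeta\le2\beta\le1-\beta$. The winning probability is $P+(\beta+\zeta)P(1-P)$, which equals $f(q)$ and is at most $(1+3\beta)P$. □

We now prove the theorem. With the second seat closed, the expected loss is $\bar L$. Lemma 2 therefore gives, with room to spare,

$$
\mathbb E[\text{inference loss}]\le\bar L-\beta U/8+C(1+V). \tag{12}
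$$

Each seat is filled at most $1+V$ times in expectation, so downloads cost at most $2kD(1+V)$. By Lemma 3 and (7), bidding and hosting cost at most

$$
(1+3\beta)\bar R\le\frac A\eta-\frac{\beta A}{\eta a}\le\frac A\eta-32\Gamma A.
$$

Add these three bounds, apply (8), and then apply (7):

$$
\begin{aligned}
\mathbb E[\mathrm{Cost}]-L(\sigma)-aR(\sigma)
&\le H(\sigma)/\eta+3\Gamma(1+V)+(2\eta\Gamma-\beta/8)U-32\Gamma A\\
&\le H(\sigma)/\eta+3\Gamma+(8\eta\Gamma-\beta/8)U-23\Gamma A.
\end{aligned}
$$

By (2), the coefficient of $U$ is zero and $1/\eta=256\Gamma/\varepsilon$. This proves (6).

All winners belong to $S_{I^t}\cup S_{J^t}$. For the spot prior, $G_i=W_i/T$, so the four steps compute the weights. For the tree prior, recursion (14) below computes them. Each payment needs one further evaluation at the sampled bid. The running time is therefore polynomial. □

### B. Proof of Theorem 2

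Condition on all probes. The distributions $p^t$ are then fixed, and the seats are independent with these marginals. Estimated losses in a slot differ by at most $\kappa M\le C$. Thus Lemma 1, the bound on the number of epochs, and (11) hold for the estimated losses. The estimates are unbiased given the past. After averaging over the probes, (7) and (8) hold in expectation with the true losses. It remains to prove (12) in expectation.

Define

$$
e_i^t=\hat L_i^t-L_i^t,\qquad \xi_i^t=e_i^t-\langle p^t,e^t\rangle,\qquad \omega=\mathbb E\sum_{t,i,j}p_i^tp_j^t(L_i^t-L_j^t)^2.
$$

Since $e_i^t=(\kappa\mathbf 1\{i\in\mathcal U\}-1)(L_i^t-L_j^t)$, where $j\sim p^t$ is independent of $\mathcal U$,

$$
\mathbb E\sum_t(\xi_{I^t}^t)^2=\mathbb E\sum_{t,i}p_i^t(\xi_i^t)^2\le\mathbb E\sum_{t,i}p_i^t(e_i^t)^2=(\kappa-1)\omega.
$$

**Step I: The epochs of Algorithm 2.** Bound (10) holds for the true losses. The true and estimated values of $Y_E$ differ by $Z_E=\sum_{t\in E}\xi_{I^t}^t$. Both $I^t$ and the start of its epoch are determined before the probes of slot $t$. Given that history, $\xi_{I^t}^t$ has mean zero. Cross terms therefore vanish, and $\mathbb E\sum_EZ_E^2\le\kappa\omega$. Using $|z|\le C/4+z^2/C$,

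$$
\frac12\mathbb E\sum_E|Z_E|\le\frac C8\,\mathbb E[1+V+U/C]+\frac{\kappa\omega}{2C}.
$$

Add this error to the bound in Lemma 2 and use $C=9\kappa M$. The expected loss is at most

$$
\mathbb E\big[\bar L-U/8+C(1+V)\big]+\frac{\omega}{18M}. \tag{13}
$$

**Step II: One epoch per slot.** The left side of (9) equals

$$
\frac{\ell_I+\ell_J}2-2\ln\cosh\frac{\ell_I-\ell_J}4.
$$

Integrating $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$ gives $\ln\cosh x\ge\sqrt{1+x^2}-1\ge x^2/(2+|x|)$ for all $x$. Since $|\ell_I-\ell_J|\le M$, the subtracted term is at least $(\ell_I-\ell_J)^2/(18M)$. The expected total loss is thus at most $\mathbb E\bar L-\omega/(18M)$.

Each rule is used with probability $\beta$, so the terms in $\omega$ cancel and (12) follows. The download bound is unchanged, and expected rent is at most $(1+2\beta)\mathbb E\bar R$. The final calculation of Appendix A now applies in expectation. □

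### C. Proof of Theorem 3

We first show that $X_n^t$ is nonincreasing.

**Step I: Spot format.** Fix the history and raise the current bid of $n$. This weakly decreases $p_i^t$ when $n\in S_i$, and weakly increases it otherwise. A seat previously at $j$ contains $n$ after its update with probability

$$
\alpha\,\mathbf 1\{n\in S_j\}+(1-\alpha)\gamma,
$$

where

$$
\alpha=\min\{1,p_j^t/p_j^{t-1}\},\qquad \gamma=\frac{\sum_{i:\,n\in S_i}[p_i^t-p_i^{t-1}]^+}{\sum_i[p_i^t-p_i^{t-1}]^+}.
$$

With the convention $0/0=0$, the ratio $\gamma$ is nonincreasing in the bid. The probability $\alpha$ is nonincreasing if $n\in S_j$, and nondecreasing otherwise. In both cases, the probability that the seat contains $n$ is nonincreasing. The seats update independently, so $X_n^t$ is nonincreasing too. Estimating past losses does not affect this argument.

**Step II: Contract format.** Fix $t$, and let $g^\tau(i)>0$ be the exponential factor contributed by configuration $i$ in slot $\tau$ of (3). For each tree interval $v$ meeting $[1,t]$, we define measures on configuration sequences indexed by $v\cap[1,t]$. Let $\chi_v$ give mass $(2K)^{-1}\prod_{\tau\in v\cap[1,t]}g^\tau(i)$ to the constant sequence $i$. Set $\nu_v=\chi_v$ if $v$ is a single slot, and otherwise

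$$
\nu_v=\tfrac12\chi_v+\tfrac12\,\nu_{\mathrm{left}(v)}\otimes\nu_{\mathrm{right}(v)}. \tag{14}
$$

The right factor is omitted if that half starts after $t$. By the definition of the prior, $W_i^t=2\nu_{\rm root}(\sigma^t=i)$.

Let $F^\tau=\mathbf 1\{n\in S_{\sigma^\tau}\}$. We claim that any two of these indicators have nonnegative covariance under the normalized measure $\nu_v$. If $w_{00},w_{01},w_{10},w_{11}$ are the masses of their joint values, the claim is

$$
w_{00}w_{11}\ge w_{01}w_{10}.
$$

It is immediate for a single slot. For the product measure in (14), it holds by induction when both slots lie in one half, and by independence otherwise. Adding $\chi_v/2$ increases only $w_{00}$ and $w_{11}$, so it preserves the inequality.

Differentiating with respect to the bid $b$ of provider $n$ now gives

$$
\frac{\partial q_n^t}{\partial b}=-\eta(1+\varepsilon)\sum_{\tau\le t}\mathrm{Cov}(F^t,F^\tau)\le0.
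$$

The function $f$ is increasing on $[0,1]$, so $X_n^t=f(q_n^t)$ is nonincreasing.

**Step III: Payments.** A provider with cost $c$ and bid $b$ has expected slot utility

$$
(b-c)X_n^t(b)+\int_b^{\bar c}X_n^t(z)\,dz.
$$

Bidding $c$ instead gains $\int_c^b(X_n^t(z)-X_n^t(b))\,dz\ge0$. This proves spot truthfulness. In the contract format, sum over $t$. Every winner receives at least its bid, and losers pay nothing, which proves individual rationality. □

### D. Proof of Theorem 4

Use two models with no hosting costs. The service's own model is free and loses $0.7$ per slot. The provider's model has zero loss and download cost $1$. Let $X^t(c^1,\dots,c^t)$ be its winning probability, and let $\Phi(c)$ be its truthful expected total utility.

Truthfulness makes $\Phi$ convex, with subgradient $-(X^1,\dots,X^T)$. Hence $X^t$ is nonincreasing in $c^t$, and changing $c^t$ alone changes $\Phi$ by the corresponding integral of $-X^t$.

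Take two prefixes $\alpha,\alpha'$ of length $t-1$ and a common suffix $\gamma$. Change $\alpha$ into $\alpha'$ one coordinate at a time. Since $X^\tau$ for $\tau<t$ does not depend on $c^t$, the difference $\Phi(\alpha,z,\gamma)-\Phi(\alpha',z,\gamma)$ does not depend on $z$. Therefore

$$
\int_{0.8}^1X^t(\alpha,z)\,dz=\int_{0.8}^1X^t(\alpha',z)\,dz,
$$

and monotonicity yields

$$
X^t(\alpha,1)\le X^t(\alpha',0.8). \tag{15}
$$

On the constant cost sequence $0.8$, the expected social cost is at least $0.7T+0.1\sum_tX^t$. Comparison with the service's own model gives $\sum_tX^t\le10\Delta$.

Now use costs $1,0,1,0,\dots$. By (15), the expected number of wins in odd slots is at most $10\Delta$. If the provider loses an odd slot, that slot costs $0.7$. The next slot costs at least $0.7$, through either loss or a download. The expected cost is therefore at least $0.7T-14\Delta$. Comparison with the provider's model bounds it by $0.6T+\Delta$. Hence $\Delta\ge T/150$. □

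### E. Proof of Theorem 5

All labels are zero. We draw random streams in advance and bound the expected regret, which suffices. Every algorithm pays rent at least $rT$, and every comparator pays exactly $rT$. In Steps I and II, all models predict zero in unused slots.

**Step I: The term $\Lambda_s$ for $Q=2$.** Use $s+1$ stages, each with $\lfloor\log_3N\rfloor$ phases of $\lceil1+D/M\rceil$ slots. They fit because $MT\ge4\Lambda_s$. Each stage starts with $3^{\lfloor\log_3N\rfloor}$ survivors. At the start of each phase, a uniformly random third of the survivors remain. They predict $0$ throughout the phase, and all other models predict $1$. Some plan with at most $s$ changes has zero loss.

With probability at least $1/3$, no model hosted in the first slot of a phase survives. The algorithm then loses $M$ in that slot. It either pays for a download later in the phase or loses at least $M+D$ over the phase. Its expected regret is at least

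$$
(M+D)(s+1)\lfloor\log_3N\rfloor/3=\Omega(\Lambda_s).
$$

**Step II: The square-root terms.** Set $\rho=r$ for (i) and $\rho=M$ for (ii). We may assume $\rho T\ge4\Lambda_s$, since Step I covers the remaining case of (i). Give each model an independent fair bit in each block, with blocks defined as follows.

- If $D\ge M$, blocks have $\lfloor D/\rho\rfloor$ slots, and all are *live*. A model predicts $\sqrt{\rho/M}$ times its bit. Bit one costs $w=\rho\lfloor D/\rho\rfloor\in[D/2,D]$ per block.
- If $D<M$, each slot is a block and is live independently with probability $\rho/M$. Models predict their bits in live blocks and zero otherwise. Here $w=M$.

In both cases, $w\ge(M+D)/4$. The number $G$ of live blocks is at least $\lfloor\rho T/(M+D)\rfloor$ with probability at least $1/2$. In the second case, this holds because a binomial variable is at least the floor of its mean with probability at least $1/2$.

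We claim that the algorithm's expected cost beyond $rT$ is at least the expected loss of a fixed model. If $D<M$, hosting one model gives expected loss $\rho/2$ per slot. Hosting more, which is possible only in (i), costs extra rent at least $\rho$.

If $D\ge M$, choose a model hosted in the first slot of a block, independently of that block's bits. Suppose that its bit is one. If it stays hosted throughout the block, each slot costs at least $\rho$ in loss or extra rent. If it is evicted during the block, charge the download that brought it in, which cost $D\ge w$. No download is charged twice. The expected charge is at least $w/2$ per block, proving the claim.

It remains to show that the best plan beats a fixed model. Condition on which blocks are live, and put $h=(s+1)\lfloor\log_2N\rfloor$. If $G<h$, use a fixed model. Otherwise, form $h$ consecutive groups of $g=\lfloor G/h\rfloor$ live blocks. Run $s+1$ successive knockout tournaments on $2^{\lfloor\log_2N\rfloor}$ models, deciding each round by the losses in one group. The plan follows each champion throughout its tournament and keeps the last champion afterward.

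Khintchine's inequality states that a sum of $j$ independent fair signs has expected absolute value at least $\sqrt{j/2}$. With $j=2g$, it shows that a match winner has expected group loss at most $wg/2-w\sqrt g/4$. Later rounds use independent bits and treat the winners symmetrically, so the same bound holds for the champion. The plan's expected advantage is therefore at least $wh\sqrt g/4=\Omega(w\sqrt{hG})$.

Since $\lfloor\rho T/(M+D)\rfloor\ge h$, the expected regret is $\Omega(\sqrt{\Lambda_s\rho T})$. Together with Step I, this proves (i) and (ii).

**Step III: No feedback on unhosted models.** If $DT<M$, Step I suffices. Otherwise, use blocks of $\ell=\lceil\sqrt{DT/M}\rceil\le T$ slots. There are $G=\lfloor T/\ell\rfloor\ge\frac14\sqrt{MT/D}$ complete blocks.

Consider the stream on which every model always predicts $1$. If the expected number of blocks containing a download is at least $G/2$, the regret is at least $DG/2\ge\sqrt{DMT}/8$.

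Otherwise, choose a block and a model uniformly at random, and make that model predict $0$ in that block. With probability at least $\frac12\cdot\frac13$, the run on the original stream makes no download in this block and does not host this model there. With the same random choices, the algorithm then sees identical feedback on both streams and has regret at least $M\ell$. Its regret is never negative, since the chosen model is best on every sample. The expected regret is at least $M\ell/6\ge\sqrt{DMT}/6$, proving (iii). □
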